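\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Adversarial Robustness in Input-Aware Task Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Input-aware offloading algorithms lower their learning regret by trying slow servers on small tasks only. We determine how much of this gain survives if the algorithm must also have sublinear pseudo-regret against an adaptive adversary whose delays may depend on the task size. For bounded i.i.d. sizes and delays, and a unique best server with positive mean delay, we find the exact optimal coefficient of $\ln T$ in the regret. It stays positive even when tasks can be arbitrarily small. One algorithm attains it on all such instances and has adversarial pseudo-regret at most $10\sqrt{NT}$ with $N$ servers. In the limit of small gaps between noisy servers, input-awareness is reversed: every optimal robust policy explores on a task of size $x$ at a rate proportional to $\sqrt{x}$, and the input enters the regret through the factor $(\E[x^{3/2}]/\E[x])^2$, which is at least the mean size. In this limit, the lower bound holds up to a universal constant against oblivious adversaries. In contrast, if the delays cannot depend on the current size, and the size distribution is continuous and known, the optimal factor is the smallest possible size.
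\end{abstract}

\section{Introduction}

In vehicular edge computing, a task vehicle (TaV) sends computation tasks to nearby service vehicles (SeVs) whose speeds it does not know. Sun \emph{et al.} \cite{sun} treat this as a multi-armed bandit (MAB) problem in which the delay of a task is its input size $x_t$ times a per-bit delay. Their ALTO algorithm is \emph{input-aware}: it explores when $x_t$ is below a threshold $x^-$. Its regret bound is of order $\ln T$ and carries the factor $\E[x\mid x\le x^-]$ in place of the mean size \cite[Theorem 2]{sun}. Lowering the threshold drives this factor to the smallest possible size, which may be zero.

The gain rests on the premise that the service given to small tasks predicts the service given to large ones. However, an SeV sees the size of each task, may schedule by size, and may change its discipline during the trip. As future work, Sun \emph{et al.} propose an adversarial model, which covers such behavior. In the ordinary MAB problem, adversarial robustness is compatible with the usual logarithmic guarantee, up to a constant factor \cite{zimmert}. One might therefore expect a robust version of ALTO that keeps the small factor.

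We show that this is impossible in general, and find what replaces that factor. Call a policy \emph{robust} if its worst-case pseudo-regret against adaptive adversaries is $o(T)$. We measure its regret on i.i.d. instances with bounded sizes and delays and a unique best SeV with positive mean delay. The contributions are as follows.

1) We prove that every robust policy has regret at least $(C-o(1))\ln T$, where $C>0$ is given by one scalar equation for each suboptimal SeV. The bound holds even if the policy is told all the distributions. We construct a policy that attains $C$ without knowing them, and whose adversarial pseudo-regret is at most $10\sqrt{NT}$.

2) We identify the tasks on which every optimal robust policy explores. For noisy delays and gaps tending to zero, the exploration rate is proportional to $\sqrt{x}$, so \emph{large} tasks are preferred. The factor $\E[x\mid x\le x^-]$ is then replaced by $(\E[x^{3/2}]/\E[x])^2\ge\E[x]$.

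3) We locate the cause of this loss. An oblivious adversary already forces logarithmic regret, with a constant fraction of $C$ in the small-gap limit. An adaptive adversary that cannot see the current size leaves the whole gain intact, if the size distribution is continuous and known. We also give the exact coefficient for a dynamic SeV set when robustness is required within each epoch.

Section II reviews earlier work, and Section III gives the model. Section IV describes the algorithm. Section V states the bounds, Section VI evaluates them in examples, and Section VII concludes. The main proofs are in the appendices.

\section{Related Work}

\subsection{Input-Aware Learning}

Wu \emph{et al.} \cite{wu} introduced opportunistic bandits, where the regret of a period is weighted by a load that is observed in advance. They obtained bounded regret for a binary load whose lower value is zero. Degenne \emph{et al.} \cite{degenne} studied the related effect of occasional free observations. ALTO \cite{sun} extends the opportunistic index to changing sets of arms. Cho and Xiao \cite{cho} brought input-awareness to adversarial offloading, with a selection rule that also becomes greedier on larger tasks. These works do not determine what an adversarial guarantee costs on stochastic instances with varying input, and we know of no earlier lower bound for that question.

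\subsection{Stochastic and Adversarial Guarantees}

For constant input, the optimal stochastic coefficient is due to Lai and Robbins \cite{lai} and Burnetas and Katehakis \cite{bk}. Their bounds assume subpolynomial regret on all stochastic instances. Sublinear regret on those instances does not imply a logarithmic lower bound \cite{salomon}.

Bubeck and Slivkins \cite{bubeck} began the study of algorithms with both stochastic and adversarial guarantees. Tsallis-INF \cite{zimmert} attains both optimal orders, and later algorithms adapt to variances \cite{ito} and small losses \cite{zhang}. They can be applied to offloading by ignoring $x_t$ when choosing an SeV. Their guarantees leave open whether observing $x_t$ can make the coefficient of $\ln T$ arbitrarily small. A price of robustness is known for the different objective of best-arm identification \cite{abbasi}.

Our methods are closest to those of Auer and Chiang \cite{auer}. From them we take geometric time windows, an adversary that withdraws its change once the learner reacts (see also \cite{qian}), and the use of negative regret to pay for late detection. The change of measure follows \cite{garivier}. Our algorithm uses the switch to an adversarial routine from \cite{bubeck}, loss estimates with a baseline as in \cite{zimmert}, and reciprocal sampling probabilities as in log-barrier methods \cite{wei}. It is tuned through the duality formula of Honda and Takemura \cite{honda}. What is new here is the exact dependence on the input distribution and the form of exploration that it forces.

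\section{System Model and Problem Formulation}

\subsection{Offloading Procedure}

There are $N\ge2$ SeVs. The set is fixed until Section V-F. In period $t$, the \emph{environment} generates an input size $x_t\in(0,1]$ and bit offloading delays $u(t,n)\in[0,1]$, $n=1,\dots,N$. The TaV sees $x_t$ and selects an SeV $a_t$, possibly at random. It then incurs and observes the delay $x_tu(t,a_t)$. This is problem P3 of \cite{sun}, with sizes and delays normalized. The \emph{learning regret} is the pseudo-regret
\begin{equation}
R_T=\max_n\E\Big[\sum_{t=1}^Tx_t\big(u(t,a_t)-u(t,n)\big)\Big].
\end{equation}
We call the expectation for a fixed $n$ the regret against $n$.

\subsection{Environments}

A general environment draws $(x_t,u(t,\cdot))$ by an arbitrary rule that may use the whole past, but not $a_t$. It is \emph{oblivious} if it ignores the choices of the TaV. It is \emph{size-blind} if $x_t$ has a fixed law $F$ and is independent of the pair formed by the past and $u(t,\cdot)$.

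In a \emph{stochastic instance}, all these variables are independent, with $x_t\sim F$ and $u(t,n)\sim\nu_n$. We write $x$ for a generic size, $\bar x=\E[x]$, and $\mu_n$ for the mean of $\nu_n$. Every stochastic instance in this paper is assumed to have a unique best SeV $a^*$, with mean $\mu^*>0$. With $\Delta_n=\mu_n-\mu^*$,
\begin{equation}\label{eq:dec}
R_T=\sum_{n\ne a^*}\Delta_nV_n(T),\quad V_n(T)=\E\sum_{t\le T}x_t\one\{a_t=n\}.
\end{equation}

\subsection{Problem Formulation}

Let $\bar R_T$ be the supremum of $R_T$ over all environments. It is nondecreasing in $T$, because an environment can set all later delays to zero. A policy is \emph{robust} if $\bar R_T=o(T)$. We seek the smallest limit of $R_T/\ln T$ that a robust policy can have on a given stochastic instance.

Pseudo-regret is the usual criterion for such questions. With the maximum inside the expectation, logarithmic stochastic regret is already incompatible with $\tilde O(\sqrt T)$ regret against adaptive adversaries \cite{auer}.

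\section{Credit-Audited Task Offloading Algorithm}

The credit-audited task offloading (CATO) algorithm sends almost all tasks to a \emph{leader} $\ell$. For every other SeV $n$, it keeps a \emph{credit} $W_n$ that estimates the delay saved so far by not using $n$. Occasionally it \emph{audits} $n$ by sending it a task. The larger the credit, the rarer the audits.

As a fallback we use Tsallis-INF with importance-weighted estimates, applied to the losses $x_tu(t,n)$. We need two facts about it \cite[Theorem 1]{zimmert}. Over $s$ periods with losses in $[0,1]$, its pseudo-regret against any adaptive adversary is at most $4\sqrt{Ns}+1$. For i.i.d. loss vectors with a unique best arm, its pseudo-regret is $O(1+\ln s)$.

CATO works in stages $k=2,3,\dots$. Stage $k$ consists of the periods $T_k<t\le T_{k+1}$, and we set
\[
T_k=N2^{k^{10}},\qquad w_k=N2^{k^4},\qquad f_k=N2^k.
\]
Let $S_k$ be the set of pairs $(\lambda,b)$ of integer multiples of $1/k$ with
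\[
1/k\le\lambda\le k,\qquad 0\le b\le1,\qquad \lambda b\le1-1/k.
\]
A \emph{$k$-plan} is a map $x\mapsto(\lambda(x),b(x))\in S_k$ that is constant on each interval $((i-1)/k,i/k]$. There are at most $k^{4k}$ of them. On a stochastic instance, the gain and the cost of a plan for SeV $n$ are
\begin{align}
G_n&=\E\Big[x\big(b(x)-\mu^*\big)\nonumber\\
&\qquad+\frac{x}{\lambda(x)}\ln\big(1+\lambda(x)(u-b(x))\big)\Big],\\
H_n&=\E\big[x^2/\lambda(x)\big],
\end{align}
where $u\sim\nu_n$ is independent of $x$. Each stage opens with a trial of every SeV. The estimates $\hat G_n$ and $\hat H_n$ replace these expectations by averages over the trial of $n$ in the current stage, and replace $\mu^*$ by the trial mean of the leader.

Given plans $(\lambda_n,b_n)$, evaluated at $x_t$, each SeV $n\ne\ell$ is audited with probability
\begin{equation}\label{eq:p}
p_{t,n}=\frac{x_t}{\lambda_nW_n}.
\end{equation}
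The credits of all $n\ne\ell$ are then updated by
\begin{align}
W_n\leftarrow{}&W_n\big[1+\one\{a_t=n\}\lambda_n(u(t,n)-b_n)\big]\nonumber\\
&+x_t\big(b_n-u(t,a_t)\big).\label{eq:W}
\end{align}

\begin{algorithm}[t]
\caption{CATO: Credit-Audited Task Offloading}
\begin{algorithmic}[1]
\State Set all $W_n=1$. Run Tsallis-INF for $t\le T_2$.
\For{stage $k=2,3,\dots$}
\State \emph{Trial:} send $k^8$ consecutive tasks to each SeV.
\State Let $\ell$ have the lowest mean bit delay in this trial.
\State For each $n\ne\ell$, take a $k$-plan maximizing $\hat G_n/\hat H_n$.
\State \emph{Top-up:} $W_n\leftarrow\max\{W_n,w_k\}$ for all $n$.
\While{the stage lasts, all $W_n\ge f_k$, and fewer than $f_k$ audits have been made in the stage}
\State Observe $x_t$. Select each $n\ne\ell$ with probability \eqref{eq:p}, and $\ell$ with the remaining probability.
\State Observe the delay and apply \eqref{eq:W}.
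\EndWhile
\State Run a fresh Tsallis-INF for the rest of the stage.
\EndFor
\end{algorithmic}
\end{algorithm}

We call the periods of the inner loop \emph{monitoring periods}. In such a period, $\sum_np_{t,n}\le k2^{-k}\le1/2$. The bracket in \eqref{eq:W} is at least $1/k$, so the new credit is at least $f_k/k-1$. Hence the algorithm is well defined, and $W_n\ge1$ at all times.

The update serves two purposes. First, averaging over the draw of $a_t$ alone gives
\begin{equation}\label{eq:unb}
\E[\text{change in }W_n]=\E\big[x_t\big(u(t,n)-u(t,a_t)\big)\big]
\end{equation}
for every plan and every environment. A positive credit thus certifies low regret against $n$. Second, on a stochastic instance with $\ell=a^*$, $\ln W_n$ grows by about $G_n/W_n$ per period, while the expected workload sent to $n$ is $H_n/W_n$. The plan is chosen to maximize the ratio of these two quantities.

\subsection{Complexity}

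A monitoring period takes $O(N)$ operations and uses only the observed delay. The searches over plans up to time $T$ take $NT^{o(1)}$ operations in total. The stage lengths are chosen to keep the proof short and are far too long for deployment. The purpose of CATO is to show that the lower bound is exact.

\section{Performance Analysis}

\subsection{Definition of the Optimal Coefficient}

Let $D$ be the Kullback--Leibler divergence. With $\nu'$ ranging over the laws on $[0,1]$, define
\begin{align*}
m_n(r)&=\min\{\operatorname{mean}(\nu'):D(\nu_n\|\nu')\le r\},\\
K_n(b)&=\min\{D(\nu_n\|\nu'):\operatorname{mean}(\nu')\le b\}.
\end{align*}
Thus $m_n(r)$ is the lowest mean bit delay that SeV $n$ can adopt while revealing at most $r$ nats per task. Honda and Takemura \cite{honda} prove, in terms of the reward $1-u$, that $K_n$ is differentiable on $(0,\mu_n)$ and that on this interval
\begin{equation}\label{eq:dual}
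K_n(b)=\max_{0\le\lambda\le1/b}\E_{u\sim\nu_n}\ln\big(1+\lambda(u-b)\big).
\end{equation}

\begin{lemma}\label{lem:m}
The function $m_n$ is a continuous, convex, decreasing bijection from $[0,\infty)$ to $(0,\mu_n]$, with inverse $K_n$. For $r>0$ it is differentiable, and $0<r|m_n'(r)|\le1$. If $\nu_n$ has variance $\sigma_n^2>0$, then as $r\to0$,
\begin{equation}\label{eq:small}
\mu_n-m_n(r)\sim\sigma_n\sqrt{2r},\qquad |m_n'(r)|\sim\sigma_n/\sqrt{2r}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

For each $n\ne a^*$ there is therefore a unique $\kappa_n\in(0,\infty)$ with
\begin{equation}\label{eq:kappa}
\E\big[x\,m_n(\kappa_nx)\big]=\mu^*\bar x.
\end{equation}
In words, SeV $n$ can match the total delay of the best SeV while revealing only $\kappa_n$ nats \emph{per unit of input}, whichever tasks it receives. It does so by improving little on small tasks and more on large ones. Define
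\begin{equation}\label{eq:C}
C=\sum_{n\ne a^*}\frac{\Delta_n}{\kappa_n}
=\sum_{n\ne a^*}\xi_n\frac{\Delta_n}{K_n(\mu^*)},\qquad
\xi_n=\frac{K_n(\mu^*)}{\kappa_n}.
\end{equation}
We call $\xi_n$ the \emph{effective input size}. It is the counterpart of the factor $\E[x\mid x\le x^-]$ in \cite{sun}. For constant input $x_0$, we have $\xi_n=x_0$, and $C$ is the classical coefficient of \cite{bk}.

\subsection{Regret Lower Bound}

The following lemma says that a robust policy must keep collecting information against every profitable change of discipline.

\begin{lemma}\label{lem:mon}
Fix a stochastic instance and $n\ne a^*$. Let $r$ be a bounded Borel function on $(0,1]$ such that $r(x)\ge c_0x$ for some $c_0>0$, and
\begin{equation}\label{eq:alt}
\E\big[x\,m_n(r(x))\big]<\mu^*\bar x.
\end{equation}
For each $\epsilon\in(0,1)$ there are constants $\eta>0$ and $c$ with the following property. For all integers $1\le t_0\le T$, every policy with $\bar R_t\le\eta t$ for $t_0\le t\le T$ satisfies, on the instance,
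\begin{equation}
\E\sum_{t\le T}r(x_t)\one\{a_t=n\}\ge(1-\epsilon)\ln\frac{T}{t_0}-c.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{th:lb}
Fix a stochastic instance, which the policy may know.

(1) Every robust policy has $\liminf_{T}R_T/\ln T\ge C$.

(2) If a separate policy is used for each horizon $T$, and $\bar R_T=O(T^\alpha)$ with $0<\alpha<1$, then $\liminf_TR_T/\ln T\ge(1-\alpha)C$.
\end{theorem}
\begin{proof}
For $\kappa>\kappa_n$, the function $r(x)=\kappa x$ satisfies \eqref{eq:alt}, so Lemma \ref{lem:mon} bounds $\kappa V_n(T)$ from below. In (1) we can take $t_0$ constant. In (2) we can take $t_0=O(T^\alpha)$, since $\bar R_t\le\bar R_T$. Let $T\to\infty$, then $\epsilon\to0$ and $\kappa\downarrow\kappa_n$, and use \eqref{eq:dec}.
\end{proof}

\begin{remark}
Suppose that the support of $F$ reaches zero. Then the coefficient in \cite[Theorem 2]{sun} tends to zero with $x^-$, whereas $C>0$. For small thresholds, no algorithm can combine that guarantee with sublinear adversarial regret.
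\end{remark}

\subsection{Regret Analysis of CATO}

\begin{theorem}\label{th:ub}
CATO satisfies $\bar R_T\le10\sqrt{NT}$ for all $T$. On every stochastic instance, it satisfies $\lim_TR_T/\ln T=C$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Hence $C$ is the exact optimal coefficient. For policies that do not know the horizon, it is the same whether the adversarial requirement is $o(T)$ or $10\sqrt{NT}$.

\subsection{Input Sizes Used for Exploration}

For a Borel set $A\subset(0,1]$, let $V_n(T;A)$ be the part of $V_n(T)$ that comes from tasks with $x_t\in A$. Put
\[
h_n(x)=x\,|m_n'(\kappa_nx)|.
\]

\begin{theorem}\label{th:prof}
(1) If a robust policy has $R_T/\ln T\to C$ on a stochastic instance, then for all $n\ne a^*$ and all Borel sets $A$,
\begin{equation}
\lim_{T\to\infty}\frac{V_n(T;A)}{\ln T}=\frac1{\kappa_n}\cdot\frac{\E[x\,h_n(x)\one\{x\in A\}]}{\E[x\,h_n(x)]}.
\end{equation}

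(2) Fix $F$ and a law $\nu_n$ with variance $\sigma_n^2>0$, and let $\mu^*\uparrow\mu_n$. Then $h_n(x)\sim\sigma_n\sqrt{x/(2\kappa_n)}$ uniformly in $x\in(0,1]$, and
\begin{equation}\label{eq:32}
\xi_n\to\Big(\frac{\E[x^{3/2}]}{\bar x}\Big)^2,\qquad
\frac{\Delta_n}{\kappa_n}\sim\frac{2\sigma_n^2}{\Delta_n}\Big(\frac{\E[x^{3/2}]}{\bar x}\Big)^2.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Part (1) says that, averaged over time, a task of size $x$ goes to SeV $n$ at a rate proportional to $h_n(x)$. By part (2), this rate grows like $\sqrt x$ for an SeV that is hard to tell from the best one. The exploration weight of ALTO moves in the opposite direction. By Jensen's inequality, the limit of $\xi_n$ exceeds $\bar x$ unless the input is constant. In this regime, variation in the input makes robust learning more expensive than constant input of the same mean.

\subsection{Regret Analysis under Weaker Adversaries}

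The adversary in Lemma \ref{lem:mon} both reacts to the TaV and uses the task size. The next two theorems separate these abilities.

\begin{theorem}\label{th:obl}
Suppose that the worst-case regret of a policy over oblivious environments is $o(T)$. Fix a stochastic instance, $n\ne a^*$ and $0<\delta<\mu^*$. Let $\kappa_{n,\delta}$ solve \eqref{eq:kappa} with $\mu^*-\delta$ in place of $\mu^*$, and let $M=1+\lceil2\Delta_n/\delta\rceil$. Then
\begin{equation}\label{eq:obl}
\liminf_{T\to\infty}\frac{V_n(T)}{\ln T}\ge\frac{\delta^2}{2(\delta+\Delta_n)^2\kappa_{n,\delta}\ln M}>0.
\end{equation}
With $\delta=\Delta_n$, in the limit of Theorem \ref{th:prof}(2), this bound is asymptotic to $1/(32\kappa_n\ln3)$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{theorem}\label{th:blind}
Let $F$ be continuous and known, and let $x_{\min}$ be the infimum of its support. Every policy with worst-case regret $o(T)$ over size-blind environments with law $F$ satisfies
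\begin{equation}\label{eq:blind}
\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge x_{\min}\sum_{n\ne a^*}\frac{\Delta_n}{K_n(\mu^*)}
\end{equation}
on every stochastic instance with law $F$. There is a policy for which $R_T/\ln T$ tends to the right-hand side on all these instances, and $R_T\le11\sqrt{NT}$ in all these environments.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

So the benefit of input-awareness survives arbitrary variation of the delays over time. It is lost when that variation can depend on the size of the current task.

\subsection{Regret Analysis under a Dynamic SeV Set}

Following \cite{sun}, split the horizon into $B$ epochs with fixed candidate sets, and compare with the best SeV of each epoch. Let epoch $j$ have length $L_j$, and let its candidates form a stochastic instance with coefficient $C_j$.

\begin{corollary}
Fix $B$, these instances, and a function $\rho(s)=o(s)$. Suppose that in every environment, the regret in the first $s$ periods of any epoch, against any SeV of that epoch, is at most $\rho(s)$. Then, as $\min_jL_j\to\infty$,
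\[
R_T\ge\sum_{j=1}^B\big(C_j-o(1)\big)\ln L_j.
\]
Restarting CATO in each epoch attains this bound with $\rho(s)=10\sqrt{Ns}$, where $N$ is the size of the largest candidate set.
\end{corollary}
\begin{proof}
Generate the epochs before $j$ from the stochastic model, and regard them as private randomness. This gives a policy for epoch $j$ with $\bar R_s\le\rho(s)$ for $s\le L_j$. The constants in Lemma \ref{lem:mon} do not depend on the policy, so the proof of Theorem \ref{th:lb}(1) applies. The upper bound is Theorem \ref{th:ub}.
\end{proof}

Under this requirement, the factor $B$ in the bound $O(B\ln T)$ of \cite{sun} is unavoidable. Data from earlier epochs cannot lower the leading term, even if most SeVs stay.

\section{Numerical Examples}

We evaluate the formulas for the input law in the synthetic scenario of \cite{sun}, which is uniform on $[0.2,1]$, and for the uniform law on $(0,1]$. Table \ref{tab} lists the factors through which the input enters the respective bounds. For the first law, in the small-gap limit, robustness to size-dependent service multiplies the optimal coefficient by about $3.35$. The largest tasks are then used for exploration at $\sqrt5$ times the rate of the smallest. For the second law, it raises the optimal regret from $o(\ln T)$ to $\Theta(\ln T)$.

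\begin{table}[t]
\caption{Input Factors for Uniformly Distributed Sizes}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $[0.2,1]$ & $(0,1]$\\ \hline
Size-blind optimum, $x_{\min}$ & 0.20 & 0\\
ALTO, with $\Prb\{x\le x^-\}=0.05$ & 0.22 & 0.025\\
Mean size, $\bar x$ & 0.60 & 0.50\\
Robust optimum, limit \eqref{eq:32} & 0.67 & 0.64\\ \hline
\end{tabular}
\end{table}

The reversal also occurs at gaps that are not small. Take deterministic bit delays. Then $m_n(r)=\mu_ne^{-r}$, so
\[
\E[xe^{-\kappa_nx}]=\bar x\mu^*/\mu_n,\qquad h_n(x)=\mu_nxe^{-\kappa_nx}.
\]
For the first law, $\E[xe^{-x}]/\bar x\approx0.514$, so $\kappa_n<1$ whenever $\mu_n\le1.9\mu^*$. For every such SeV, $h_n$ is increasing and strictly concave on $(0,1]$. Jensen's inequality then gives $\kappa_n\bar x<\ln(\mu_n/\mu^*)$, that is, $\xi_n>\bar x$. For much slower SeVs the preference for small tasks returns, since $h_n$ peaks at $1/\kappa_n$.

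\section{Conclusions}

We have found the exact logarithmic regret of adversarially robust task offloading under bounded i.i.d. input. The gain of input-awareness does not in general extend to the adversarial model. An SeV can hide an improvement in the tasks that are most expensive to test, and for close competitors the optimal response is to test those tasks more often. The exact coefficient against oblivious adversaries remains open, as does a version of CATO that is efficient at practical horizons.

\appendices

\section{Proof of Lemma \ref{lem:m}}

We omit the index $n$. The minima exist because the laws on $[0,1]$ form a weakly compact set and $D$ is lower semicontinuous. Convexity of $D$ makes $m$ convex. Pinsker's inequality gives $m(r)\ge\mu-\sqrt{r/2}$, so $m$ is also continuous at $0$. Since $D(\nu\|\delta_0)=\infty$, we have $m>0$.

Replacing $\nu'$ by $e^{-s}\nu'+(1-e^{-s})\delta_0$ raises the divergence by at most $s$. Thus $m(r+s)\le e^{-s}m(r)$, and $m$ decreases strictly to $0$. By definition, $K(b)\le r$ if and only if $m(r)\le b$, so $K$ is the inverse of $m$. As $K$ is convex, strictly decreasing and differentiable on $(0,\mu)$, it has $K'<0$ there. Hence $m$ is differentiable, with $m'<0$. Convexity gives $r|m'(r)|\le m(0)-m(r)\le1$.

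Let $\sigma>0$. Put $b=\mu-\delta$ and $\lambda=s\delta$ in \eqref{eq:dual}. Uniformly for $0\le s\le3/\sigma^2$, the objective is $\delta^2(s-s^2\sigma^2/2)+O(\delta^3)$. It is concave in $s$, vanishes at $0$, and is negative at $s=3/\sigma^2$ for small $\delta$. Its maximum therefore lies in this range, and $K(\mu-\delta)\sim\delta^2/(2\sigma^2)$. This is the first relation in \eqref{eq:small}. For $c>1$, convexity gives
\[
\frac{m(r)-m(cr)}{(c-1)r}\le|m'(r)|\le\frac{m(r/c)-m(r)}{(1-1/c)r}.
\]
The second relation follows on multiplying by $\sqrt r$ and letting $r\to0$ and then $c\downarrow1$.

\section{Proof of Lemma \ref{lem:mon}}

\emph{The changed discipline.} Round $r$ down to a Borel function $\tilde r\ge0$ with finitely many values. By dominated convergence, a fine enough rounding preserves \eqref{eq:alt}. Let $\nu'_x$ attain $m_n(\tilde r(x))$, with one law chosen for each value of $\tilde r$. Set
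\begin{equation}\label{eq:g}
g(x)=x\big(\mu^*-m_n(\tilde r(x))\big),\qquad\gamma=\E[g(x)]>0.
\end{equation}
Then $D(\nu_n\|\nu'_x)\le r(x)$ and $-\Delta_nx\le g(x)\le x$.

\emph{One window.} Fix an integer $M\ge2$ so large that $\Lambda=\ln(\gamma(M-1)/4)$ satisfies
\[
\Lambda-\ln2\ge(1-\epsilon/2)\ln M,
\]
and put $\eta=1/M$. Consider an integer $t\ge t_0$ with $Mt\le T$, so that $\bar R_{Mt}\le t$. Let $\tau$ be the first $s>t$ with
\[
\sum_{i=t+1}^sx_i\one\{a_i=n\}\ge t,
\]
and let $\tau'=\min\{\tau,Mt\}$. Define a second environment, with probabilities $\Prb'$ and expectations $\E'$. It agrees with the instance, except that $u(s,n)\sim\nu'_{x_s}$ for $t<s\le\tau'$, and all delays are zero after $\tau'$. This is allowed, since $\{s\le\tau'\}$ is determined before period $s$.

We bound the regret against $n$ in this environment. The first $t$ periods contribute at least $-t$. For $t<s\le\tau'$, the expected contribution given the past, $x_s$ and $a_s$ is at least
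\[
g(x_s)\one\{a_s\ne n\}\ge g(x_s)-x_s\one\{a_s=n\}.
\]
The workload sent to $n$ in $(t,\tau']$ is at most $t+1\le2t$. Hence
\[
t\ge\bar R_{Mt}\ge-t+\gamma\E'[\tau'-t]-2t,
\]
and so
\[
\Prb'\{\tau>Mt\}\le\frac4{\gamma(M-1)}=e^{-\Lambda}.
\]

Let $J=\E\sum_{s=t+1}^{Mt}r(x_s)\one\{a_s=n\}$, computed on the instance. Markov's inequality gives $\Prb\{\tau>Mt\}\ge1-J/(c_0t)$. By the chain rule, the divergence from the $\Prb$-law to the $\Prb'$-law of the observations up to $\tau'$ is at most $J$. The event $\{\tau>Mt\}$ is a function of these observations. The divergence between Bernoulli laws with parameters $p$ and $q$ is at least $p\ln(1/q)-\ln2$. Data processing therefore gives $J\ge(1-J/(c_0t))\Lambda-\ln2$, that is,
\[
J\ge\frac{\Lambda-\ln2}{1+\Lambda/(c_0t)}.
\]
Thus $J\ge(1-\epsilon)\ln M$ once $t\ge t_1$, for an integer $t_1$ that does not depend on the policy.

\emph{Summing the windows.} Apply this with $t=M^it_0t_1$, $i=0,1,\dots$, as long as $Mt\le T$. The windows are disjoint, and there are at least $\log_M(T/(t_0t_1))-1$ of them. The lemma follows with $c=\ln(Mt_1)$.

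\section{Proof of Theorem \ref{th:ub}}

\subsection{Arbitrary Environments}

For $T\le T_2$, the claim follows from the bound for Tsallis-INF. Otherwise, let $T$ lie in stage $\bar k$, and fix an SeV $n$. We split the regret against $n$ into four parts.

The trial of stage $k$ contributes at most $Nk^8$. If $n$ is the leader of stage $k$, the monitoring periods contribute at most the number of audits, which is at most $f_k$.

By \eqref{eq:unb}, all monitoring periods in which $n$ is not the leader together contribute minus the expected total change of $W_n$ in those periods. The credit starts at $1$, ends at no less than $1$, and otherwise changes only by top-ups. This contribution is therefore at most $\sum_{k=2}^{\bar k}w_k$.

The length of each run of Tsallis-INF up to time $T$ is determined when the run starts, so its bound applies conditionally on the past. There are at most $\bar k$ runs, with lengths at most $T_2,\dots,T_{\bar k},T$.

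Since $Nk^8+f_k+w_k+1\le\sqrt{NT_k}$, we get
\[
\bar R_T\le4\sqrt{NT}+1+5\sum_{k=2}^{\bar k}\sqrt{NT_k}\le10\sqrt{NT}.
\]
Here we used $\sum_{k=2}^{\bar k}\sqrt{T_k}\le1.01\sqrt T$ and $NT\ge2$.

\subsection{Quality of the Plans}

Fix a stochastic instance and $\theta\in(0,1)$. From now on, implied constants may depend on both.

\begin{lemma}\label{lem:plan}
Let $n\ne a^*$ and $0<\kappa<\kappa_n$. For all large $k$, some $k$-plan has $G_n\ge\kappa H_n$.
\end{lemma}
\begin{proof}
Define
\[
\phi(x,\lambda,b)=b+\frac{\E_{u\sim\nu_n}\ln(1+\lambda(u-b))-\kappa x}{\lambda}.
\]
Every plan satisfies
\[
G_n-\kappa H_n=\E\big[x\big(\phi(x,\lambda(x),b(x))-\mu^*\big)\big].
\]
Let $x^{(k)}=\lceil kx\rceil/k$, and use the plan that maximizes $\phi(x^{(k)},\cdot,\cdot)$ over $S_k$. Call the maximum $\Phi_k(x)$. Since $\phi$ decreases in $x$, this plan has $\phi(x,\lambda(x),b(x))\ge\Phi_k(x)$. Since $(1,0)\in S_k$, we have $\Phi_k\ge-\kappa$.

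Fix $x$ and $0<b<m_n(\kappa x)$, so that $K_n(b)>\kappa x$. Multiply a maximizer in \eqref{eq:dual} by $\kappa x/K_n(b)$. By concavity, the result is a $\lambda\in(0,1/b)$ with $\E\ln(1+\lambda(u-b))\ge\kappa x$, and so $\phi(x,\lambda,b)\ge b$. The function $\phi$ is continuous at this point, and the nearest grid point to $(\lambda,b)$ belongs to $S_k$ for large $k$. Letting $b\uparrow m_n(\kappa x)$ gives $\liminf_k\Phi_k(x)\ge m_n(\kappa x)$. By Fatou's lemma and \eqref{eq:kappa},
\[
\liminf_k\,(G_n-\kappa H_n)\ge\E[x\,m_n(\kappa x)]-\mu^*\bar x>0.\qedhere
\]
\end{proof}

Call a stage \emph{good} if $\ell=a^*$ and the selected plans satisfy $G_n\ge\theta\kappa_nH_n$ for all $n\ne a^*$. Otherwise call it \emph{bad}. The leader and the plans depend only on the trial of the stage. They are therefore independent of the credits just after the top-up. Note also that every $k$-plan has
\begin{equation}\label{eq:H}
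H_n\ge\E[x^2]/k.
\end{equation}

\begin{lemma}\label{lem:good}
For large $k$, stage $k$ has $\ell\ne a^*$ with probability at most $e^{-k^7}$, and is bad with probability at most $e^{-k^2/4}$.
\end{lemma}
\begin{proof}
Let $\Delta=\min_{n\ne a^*}\Delta_n$. By Hoeffding's inequality, $\Prb\{\ell\ne a^*\}\le2Ne^{-k^8\Delta^2/2}$, which gives the first claim.

The inequalities $z/(1+z)\le\ln(1+z)\le z$ show that
\[
xb+(x/\lambda)\ln(1+\lambda(u-b))\in[-k,2]
\]
for $(\lambda,b)\in S_k$. This quantity, and also $x^2/\lambda$, $x$ and $u$, each lie in an interval of length at most $2k$. A trial average of one of them misses its mean by more than $k^{-2}$ with probability at most $2e^{-k^2/2}$. Over all SeVs and plans, there are at most $4Nk^{4k}$ such averages. For large $k$, with probability at least $1-e^{-k^2/4}$, we therefore have $\ell=a^*$ and
\[
|\hat G_n-G_n|\le3k^{-2},\qquad|\hat H_n-H_n|\le k^{-2}
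\]
for all $n\ne a^*$ and all plans. By \eqref{eq:H}, both errors are $O(H_n/k)$.

Take $\theta'\in(\theta,1)$. By Lemma \ref{lem:plan}, the largest ratio $\hat G_n/\hat H_n$ is at least $\theta'\kappa_n-O(1/k)$. The selected plan then also has $G_n/H_n\ge\theta'\kappa_n-O(1/k)$, which exceeds $\theta\kappa_n$ for large $k$.
\end{proof}

\subsection{Growth of the Credits}

Consider a monitoring period $t$ of a good stage $k$, and an SeV $n\ne a^*$. Let $W\ge f_k$ be its credit, let $I=\one\{a_t=n\}$, and let $Y$ be the change in $\ln W_n$. Let $\E_t$ denote expectation given the past before $x_t$. By \eqref{eq:p},
\begin{equation}\label{eq:cost}
\E_t[x_tI]=H_n/W,\qquad\E_t[I]\le k/W.
\end{equation}

\begin{lemma}\label{lem:drift}
For large $k$, we have $\E_t[Y]\ge\theta^2\kappa_n\E_t[x_tI]$ and $\E_t[e^{-Y/k^3}]\le1$.
\end{lemma}
\begin{proof}
Let $Z\in[1/k,k+1]$ be the bracket in \eqref{eq:W}. Then
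\[
Y=\ln Z+\ln(1+z),\qquad z=\frac{x_t(b_n-u(t,a_t))}{WZ},
\]
and $|z|\le k/W\le1/2$. By \eqref{eq:p}, $W\E_t[\ln Z]$ is the logarithmic term of $G_n$.

If no SeV is audited, $Wz$ equals $x_t(b_n-u(t,a^*))$, whose mean is the other term of $G_n$. An audit has probability at most $k2^{-k}$, and then the two quantities differ by at most $2k$. Using $\ln(1+z)\ge z-z^2$ and $z^2\le k^22^{-k}/W$, we obtain
\[
\E_t[Y]\ge\frac{G_n-3k^22^{-k}}{W}\ge\frac{\theta^2\kappa_nH_n}{W}
\]
for large $k$, by \eqref{eq:H}. This is the first claim.

Next, $|Y|\le I\ln(k+1)+2k/W$, so $\E_t[Y^2]=O(k\ln^2k)/W$. Put $\beta=k^{-3}$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$,
\[
\E_t[e^{-\beta Y}]\le1-\frac\beta W\Big(\frac{\theta^2\kappa_n\E[x^2]}{k}-O\Big(\frac{\ln^2k}{k^2}\Big)\Big),
\]
which is at most $1$ for large $k$.
\end{proof}

\subsection{Regret on the Instance}

Count as bad the finitely many stages that are too early for Lemmas \ref{lem:good} and \ref{lem:drift}. They contribute $O(1)$ to the regret. We split the remaining regret into four parts.

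\emph{Monitoring in good stages.} Let $U_n(T)$ be the expected workload of the audits of $n$ in good stages up to time $T$. By \eqref{eq:unb},
\[
\E[W_n\text{ at time }t]\le1+t+\sum_{k:T_k<t}w_k\le3t.
\]
By Jensen's inequality, the expected value of $\ln W_n$ at time $t$ is at most $\ln(3t)$.

Now write $\ln W_n$ at time $T$ as the sum of its changes. Top-ups contribute nonnegative amounts. By Lemma \ref{lem:drift}, monitoring in good stages contributes at least $\theta^2\kappa_nU_n(T)$ in expectation. Since $W_n\ge1$, monitoring in a bad stage lowers $\ln W_n$ by at most its value after the top-up. That value is independent of whether the stage is bad. Hence
\[
\theta^2\kappa_nU_n(T)\le\ln(3T)+\sum_k\Prb\{k\text{ is bad}\}\ln(3T_{k+1}).
\]
The series converges by Lemma \ref{lem:good}, so
\begin{equation}\label{eq:U}
U_n(T)\le\frac{\ln T}{\theta^2\kappa_n}+O(1).
\end{equation}
This part of the regret is $\sum_{n\ne a^*}\Delta_nU_n(T)$.

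\emph{Monitoring in bad stages.} A bad stage with $\ell=a^*$ costs at most $f_k$, and $\sum_kf_ke^{-k^2/4}<\infty$. If $\ell\ne a^*$, then by \eqref{eq:unb} the conditional expected cost is at most the value of $W_{a^*}$ after the top-up. On the instance, the updates \eqref{eq:W} of $W_{a^*}$ have nonpositive mean. This value therefore has mean at most $1+\sum_{j=2}^kw_j\le2w_k$. By independence, the expected cost is at most $2w_ke^{-k^7}$, which is summable.

\emph{Fallback.} In a good stage, $W_n^{-1/k^3}$ is a nonnegative supermartingale during monitoring, by Lemma \ref{lem:drift}. By the maximal inequality, $W_n$ falls below $f_k$ with conditional probability at most
\[
(f_k/w_k)^{1/k^3}\le2^{1-k}.
\]
By \eqref{eq:H} and \eqref{eq:cost}, $\E_t[I]\le k^2\E_t[x_tI]/\E[x^2]$. So \eqref{eq:U}, applied at time $T_{k+1}$, shows that the expected number of audits in stage $k$, on the event that it is good, is $O(k^{12})$. By Markov's inequality, the stage is good and reaches $f_k$ audits with probability $O(k^{12}2^{-k})$.

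Together with Lemma \ref{lem:good}, this shows that stage $k$ uses the fallback with probability $O(k^{12}2^{-k})$. Its conditional expected cost is $O(\ln T_{k+1})=O(k^{10})$. The sum over $k$ is finite.

\emph{Trials.} These cost at most $\sum_{k\le\bar k}Nk^8=O((\ln T)^{9/10})$.

Altogether, $R_T\le\theta^{-2}C\ln T+o(\ln T)$. The algorithm does not depend on $\theta$, so we may let $\theta\uparrow1$. Theorem \ref{th:lb} gives the matching lower limit.

\section{Proof of Theorem \ref{th:prof}}

(1) The proof of Theorem \ref{th:lb} gives $\liminf_TV_n(T)/\ln T\ge1/\kappa_n$ for each $n\ne a^*$. Since $R_T/\ln T\to C$, equation \eqref{eq:dec} forces $V_n(T)/\ln T\to1/\kappa_n$.

Let $\pi(A)=\E[xh_n(x)\one\{x\in A\}]/\E[xh_n(x)]$. Suppose that $0\le q<\pi(A)$, and for $0\le s\le1/2$ set
\[
r_s(x)=\kappa_nx\big[1+s(\one\{x\in A\}-q)\big].
\]
By Lemma \ref{lem:m}, the derivative of $x\,m_n(r_s(x))$ in $s$ is at most $2$ in absolute value. We may thus differentiate under the expectation:
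\[
\frac{d}{ds}\E[x\,m_n(r_s(x))]\Big|_{s=0}=-\kappa_n\E[xh_n(x)]\big(\pi(A)-q\big)<0.
\]
By \eqref{eq:kappa}, $r_s$ satisfies \eqref{eq:alt} for some $s\in(0,1/2]$. Lemma \ref{lem:mon} then gives
\[
\liminf_T\frac{\kappa_n\big[V_n(T)+s\big(V_n(T;A)-qV_n(T)\big)\big]}{\ln T}\ge1.
\]
Hence $\liminf_TV_n(T;A)/\ln T\ge q/\kappa_n$. Letting $q\uparrow\pi(A)$ gives the lower limit $\pi(A)/\kappa_n$, which also holds trivially when $\pi(A)=0$. The same bound for the complement of $A$ gives the matching upper limit.

(2) As $\mu^*\uparrow\mu_n$, equation \eqref{eq:kappa} forces $\kappa_n\to0$. So \eqref{eq:small} holds at $r=\kappa_nx$ uniformly in $x\in(0,1]$. This gives the form of $h_n$, and also
\[
\Delta_n\bar x=\E\big[x(\mu_n-m_n(\kappa_nx))\big]\sim\sigma_n\sqrt{2\kappa_n}\,\E[x^{3/2}].
\]
Combining this with $K_n(\mu^*)\sim\Delta_n^2/(2\sigma_n^2)$ proves \eqref{eq:32}.

\section{Proof of Theorem \ref{th:obl}}

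Take $\kappa>\kappa_{n,\delta}$ and $r(x)=\kappa x$. Construct $\nu'_x$, $g$ and $\gamma$ as in \eqref{eq:g}, with a rounding fine enough that $\gamma\ge\delta\bar x$. The positive part $g^+$ satisfies $g^+(x)\le x$ and $\E[g^+(x)]\le\gamma+\Delta_n\bar x$.

Consider the oblivious environment that agrees with the instance, except that $u(s,n)\sim\nu'_{x_s}$ for all $s>t$. Let $v_t=V_n(Mt)-V_n(t)$, computed on the instance. By the chain rule and Pinsker's inequality, the two laws of the observations up to time $Mt$ are at total variation distance at most $d_t=\sqrt{\kappa v_t/2}$.

Given the observations before period $s$, the conditional mean of $g^+(x_s)\one\{a_s=n\}$ is the same function of those observations in both environments. It takes values in $[0,\E g^+(x)]$. Therefore
\[
\E'\sum_{s=t+1}^{Mt}g^+(x_s)\one\{a_s=n\}\le v_t+(M-1)t\,d_t(\gamma+\Delta_n\bar x).
\]
The regret against $n$ in the window $(t,Mt]$ is at least $(M-1)t\gamma$ minus this quantity. In the first $t$ periods it is at least $-\Delta_n\bar xt\ge-(M-1)t\gamma/2$, by the choice of $M$. The hypothesis on the policy now gives
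\[
(M-1)t\big[\gamma/2-d_t(\gamma+\Delta_n\bar x)\big]-v_t\le o(t).
\]
Along any sequence $t\to\infty$ on which $v_t$ is bounded, it follows that
\[
\liminf d_t\ge\frac{\gamma}{2(\gamma+\Delta_n\bar x)}\ge\frac{\delta}{2(\delta+\Delta_n)}.
\]
Hence $\liminf_tv_t\ge\delta^2/(2\kappa(\delta+\Delta_n)^2)$. Summing over $t=M^i$ and letting $\kappa\downarrow\kappa_{n,\delta}$ proves \eqref{eq:obl}.

For $\delta=\Delta_n$, we have $M=3$. In the small-gap limit, $\kappa_{n,\delta}/\kappa_n\to4$ by \eqref{eq:32}. This gives the last claim.

\section{Proof of Theorem \ref{th:blind}}

\emph{Lower bound.} Take a constant $r>K_n(\mu^*)$ in Appendix B. Then $\nu'_x$ does not depend on $x$, so that proof uses only size-blind environments. It shows that the expected number of tasks sent to $n$ is at least $(1-o(1))\ln T/r$. Each has size at least $x_{\min}$. Let $r\downarrow K_n(\mu^*)$ and use \eqref{eq:dec}.

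\emph{Upper bound.} Run CATO on the observed bit delays, with every input size replaced by $1$. In a monitoring period, use the uniform variable $F(x_t)$ to draw $a_t$, where $F$ also denotes the distribution function. Specifically, divide $[0,\sum_np_{t,n}]$ into intervals of lengths $p_{t,n}$, one for each $n\ne\ell$, and give the rest of $[0,1]$ to the leader.

In a size-blind environment, $F(x_t)$ is independent of the past and the current delays. The choices therefore have the law prescribed by CATO for unit inputs. By Theorem \ref{th:ub}, the unweighted regret against any $n$ is at most $10\sqrt{NT}$.

The true regret against $n$ is $\bar x$ times the unweighted regret, plus
\[
\sum_{t\le T}\E\big[(x_t-\bar x)(u(t,a_t)-u(t,n))\big].
\]
Outside monitoring periods, $x_t$ is independent of $(a_t,u(t,\cdot))$ given the past, so the conditional mean of the summand is zero. In a monitoring period, we may replace $u(t,n)$ by $u(t,\ell)$ without changing the conditional mean, which is then at most the probability of an audit. There are at most $\sum_{k:T_k<T}f_k\le\sqrt{NT}$ audits. Hence $R_T\le11\sqrt{NT}$.

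On a stochastic instance, apply Appendix C with unit inputs, for which $\kappa_n=K_n(\mu^*)$. All regret other than that of audits in good stages is $o(\ln T)$, and weighting by $x_t\le1$ cannot increase it. By \eqref{eq:U}, the expected number of audits of $n$ in good stages is at most $\ln T/(\theta^2K_n(\mu^*))+O(1)$. An audit in stage $k$ has $F(x_t)\le k2^{-k}$. For any $\epsilon>0$, its size is therefore at most $x_{\min}+\epsilon$ in all but finitely many stages. Letting $\epsilon\to0$ and $\theta\uparrow1$ completes the proof.

\end{document}
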